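# A One-Martingale Proof of the Central Limit Theorem for Adaptive Subgroup Weighting

Claude

*Autonomous unpublished manuscript*

Adaptive subgroup weighting estimates the value of a policy from contextual bandit data. The paper that introduced it, *Retrospective Inference for Stochastic Contextual Bandits*, states as its main theorem that the estimator is consistent and has an asymptotically normal $t$-statistic. The argument given there follows the construction of the estimator through four stages, each with its own martingale, limit theorem and variance approximation.

We give a short and complete proof that applies the classical martingale central limit theorem once. After a rescaling of the weights, the $t$-statistic is exactly a studentized projection of one vector martingale. Reward noise keeps the covariance of this martingale nondegenerate, and compactness makes the covariance and the direction of projection converge along subsequences. Every subsequence then gives the same standard normal limit.

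*Key words:* contextual bandits, off-policy evaluation, adaptive weighting, martingale central limit theorem

## 1. Introduction

The logs of a contextual bandit experiment are often reused to assess policies that were never deployed. Confidence intervals are hard to obtain from such logs, because each assignment depends on earlier outcomes and the arms of interest may be played less and less often. The paper *Retrospective Inference for Stochastic Contextual Bandits*, cited below as [RI], responds by learning subgroups of contexts from an initial part of the sample and reweighting the later observations within each subgroup. Its Theorem 1 is a central limit theorem (CLT) for the resulting estimator.

Any proof of this theorem meets two difficulties. First, the subgroup estimates are correlated and may converge at different rates, so their errors could in principle cancel. Second, they are combined with coefficients that depend on the whole sample and need not converge.

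The proof in [RI] works upward from a single subgroup to the initial sample, the sum over subgroups, and the final combination. It uses four martingale arrays, a variance proposition, five lemmas and three corollaries on variances. We keep the component errors in one vector and combine them only at the end. The first difficulty then reduces to one use of the law of total variance, and the second to the scale invariance of a $t$-statistic. We never expand the fourth moment of a sum over subgroups or compute the variance of a combined estimator, and one Cauchy–Schwarz bound handles all the variance estimates.

Section 2 sets up the model, Section 3 recalls the estimator, and Section 4 states the theorem and outlines the argument. Section 5 concludes. The full proof is in parts A–C of the Appendix. Part D, which the proof does not use, gives two examples that determine how one assumption of [RI] must be read.

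### 1.1. Related Literature

The estimator, the assumptions and the theorem are due to [RI], and we know of no other proof of that theorem. The scores go back to Robins et al. (1994), and their stabilization by history-dependent weights to Luedtke and van der Laan (2016) and Hadad et al. (2021). Our score moment calculations are the standard ones, as in Hadad et al. (2021) and [RI]. The closest published result is that of Zhan et al. (2021), whose CLT for context-dependent weights concerns a particular weighting rule on a discrete context space, with a floor on the assignment probabilities. Bibaut et al. (2021) use one weight per time step, based on an estimated conditional standard deviation. Neither covers a learned partition followed by inverse-variance aggregation.

Deducing a scalar limit from a joint one is also a familiar device. Hadad et al. (2021) and Guo and Xu (2026) use it across arms. Li and Zhao (2026) apply the Cramér–Wold theorem to a vector martingale indexed by arms, whose covariance has the same form as ours, a diagonal matrix minus outer products. They treat unweighted estimators in a finite population, under hypotheses stated in terms of the smallest eigenvalue of the covariance. Our contribution is the choice of vector and normalization that makes these classical tools sufficient for the whole theorem of [RI].

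## 2. Problem Formulation

At time $t=1,2,\dots$, a context $X_t\in\mathcal X$ with law $P$ arrives, together with potential rewards $Y_t(w)$ for the arms $w\in\{1,\dots,K\}$. An agent draws an arm $W_t$ with known probabilities $e_t(X_t,\cdot)$ and observes $Y_t=Y_t(W_t)$. Let $H_t$ be the history through time $t$. The function $e_t$ and a regression estimate $\widehat\mu_t$ are determined by $H_{t-1}$.

Let $\mu(x,w)$ and $\sigma^2(x,w)$ be the mean and variance of $Y_t(w)$ given $X_t=x$. For a fixed policy that plays $w$ at $x$ with probability $\pi(x,w)$, the target is
$$Q=\int Q(x)\,dP(x),\qquad Q(x)=\sum_w\pi(x,w)\mu(x,w).$$

We write $\mathbb E_{t,x}$ and $\mathrm{Var}_{t,x}$ for moments given $H_{t-1}$ and $X_t=x$, and $|\cdot|$ for the Euclidean norm. Sums over $t$ run from $1$ to the sample size $T$. Limits are taken as $T\to\infty$, and dependence on $T$ is often suppressed.

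## 3. Adaptive Subgroup Weighting

We restate Algorithm 1 of [RI], treating the initial sample as an extra subgroup with index $0$. The doubly robust score is
$$\widehat\Gamma_t=m_t(X_t)+R_t,\qquad m_t(x)=\sum_w\pi(x,w)\widehat\mu_t(x,w),\qquad R_t=\frac{\pi(X_t,W_t)}{e_t(X_t,W_t)}\big(Y_t-\widehat\mu_t(X_t,W_t)\big).$$

Fix a splitting ratio $r\in(0,1)$ and a number of subgroups $G$, and put $n=\lfloor rT\rfloor$. A map $d_T:\mathcal X\to\{1,\dots,G\}$ fitted on $H_n$ defines the subgroups $\mathcal X_g=\{d_T=g\}$. Set $\mathcal X_0=\mathcal X$, and for $j=0,\dots,G$ let
$$I_{tj}=\mathbf 1[X_t\in\mathcal X_j],\qquad p_j=P(\mathcal X_j),\qquad q_j=\int_{\mathcal X_j}Q(x)\,dP(x).$$
Thus $q_0=\sum_{g\ge1}q_g=Q$. As in [RI], which conditions on the subgroups, we take $p_j>0$.

The evaluation weight $h_{tj}$, written $h_t(\mathcal X_j;H_{t-1})$ in [RI], is determined by $H_{t-1}$ and may depend on $T$. We set $h_{t0}=0$ for $t>n$, and $h_{tg}=0$ for $t\le n$ and $g\ge1$. Two different indices then use disjoint times or disjoint contexts, so
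$$h_{tj}I_{tj}\cdot h_{tk}I_{tk}=0\qquad(j\ne k).\tag{1}$$

The component estimates and their residuals are
$$S_j=\sum_th_{tj},\qquad\widehat q_j=\frac1{S_j}\sum_th_{tj}I_{tj}\widehat\Gamma_t,\qquad\widehat\xi_{tj}=h_{tj}\big(I_{tj}\widehat\Gamma_t-\widehat q_j\big).$$
They give the non-contextual and subgroup weighting estimators with their estimated variances,
$$\widehat Q_N=\widehat q_0,\quad\widehat V_N=\sum_t\Big(\frac{\widehat\xi_{t0}}{S_0}\Big)^2,\qquad\widehat Q_S=\sum_{g=1}^G\widehat q_g,\quad\widehat V_S=\sum_t\Big(\sum_{g=1}^G\frac{\widehat\xi_{tg}}{S_g}\Big)^2.$$
The adaptive subgroup weighting estimator is their inverse-variance combination:
$$\frac1{\widehat V_T}=\frac1{\widehat V_N}+\frac1{\widehat V_S},\qquad\frac{\widehat Q_T}{\widehat V_T}=\frac{\widehat Q_N}{\widehat V_N}+\frac{\widehat Q_S}{\widehat V_S}.\tag{2}$$
The proof shows that all these denominators are nonzero with probability tending to one.

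## 4. Main Results

### 4.1. Assumptions

The three assumptions are those of [RI], with the same numbering.

**Assumption 1 (Settings).** *The vectors $(X_t,Y_t(1),\dots,Y_t(K))$ are identically distributed, and each is independent of $H_{t-1}$. Given $H_{t-1}$ and $X_t$, the arm $W_t$ is independent of the potential rewards at time $t$. There are constants $L,U>0$ such that, for all $t,x,w$,*
$$e_t(x,w)>0,\qquad\sigma^2(x,w)\ge L,\qquad\mathbb E[Y_t(w)^4\mid X_t=x]\le U.$$

**Assumption 2 (Nuisance Estimators).** *There are fixed functions $\mu_\infty$ and $d_\infty$ such that:*

(a) *$\widehat\mu_t$ and $\mu_\infty$ are bounded by a constant, and $\varepsilon_t:=\sup_{x,w}|\widehat\mu_t(x,w)-\mu_\infty(x,w)|\to0$ almost surely;*

(b) *$P\{x:d_T(x)\ne d_\infty(x)\}\to0$ almost surely, and $P\{d_\infty=g\}>0$ for $g=1,\dots,G$.*

**Remark 1.** In [RI], $\widehat\mu_t$ and $d_T$ are assumed to converge almost surely, with no norm specified. Convergence in the supremum norm, which Zhan et al. (2021) specify for $\widehat\mu_t$, implies Assumption 2. Indeed, the labels are discrete, so eventually $d_T=d_\infty$, and the limiting subgroups inherit $p_g>0$. Part (b) also allows pointwise convergence of $d_T$ when no subgroup vanishes. Pointwise convergence alone is not enough for either function: Appendix D shows that the theorem would then be false.

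For the last assumption, let $P_j\phi=p_j^{-1}\int_{\mathcal X_j}\phi\,dP$ be the average of a function $\phi$ over $\mathcal X_j$. Omitting the arguments $(x,w)$, define the functions of $x$
$$\rho_t=\sum_w\frac{\pi^2}{e_t},\qquad s_t=\sum_w\frac{\pi^2}{e_t}\big(\sigma^2+(\mu-\mu_\infty)^2\big),\qquad\kappa_t=\sum_w\frac{\pi^4}{e_t^3},$$
and the sums
$$A_j=\sum_th_{tj}^2P_j\rho_t,\qquad B_j=\sum_th_{tj}^2P_js_t,\qquad F_j=\sum_th_{tj}^4P_j\kappa_t,\qquad\Lambda_{jk}=\sum_th_{tj}h_{tk}.$$

**Assumption 3 (Weights).** *For $0\le j\le G$ and $1\le g,g'\le G$:*

(a) *Lyapunov condition:* $\mathbb EF_j/(\mathbb EA_j)^2\to0$.

(b) *Variance convergence:* $B_j/\mathbb EB_j\xrightarrow{p}1$ *and* $\Lambda_{jj}/\mathbb E\Lambda_{jj}\xrightarrow{p}1$.

(c) *Infinite sampling:* $A_j/S_j^2\xrightarrow{p}0$.

(d) *Weight convergence:* $S_j/\mathbb ES_j\xrightarrow{p}1$ *and* $\Lambda_{gg'}/\mathbb E\Lambda_{gg'}\xrightarrow{p}1$.

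**Remark 2.** These are conditions (12)–(15) of [RI], with the $L_1$ limits in (b) and (d) weakened to limits in probability. Since the partition is random, the denominators in its (12) and (13) could also be read with $\mathbb E[p_jA_j]/\mathbb Ep_j$ and $\mathbb E[p_jB_j]/\mathbb Ep_j$ in place of $\mathbb EA_j$ and $\mathbb EB_j$. The proof covers both readings. It uses only that the two normalizers are nonrandom and that the second is at least $L$ times the first.

### 4.2. Central Limit Theorem

**Theorem 1** ([RI], Theorem 1). *Under Assumptions 1–3,*
$$\widehat Q_T\xrightarrow{p}Q\qquad\text{and}\qquad\frac{\widehat Q_T-Q}{\sqrt{\widehat V_T}}\xrightarrow{d}\mathcal N(0,1).$$
*The same conclusions hold for $(\widehat Q_N,\widehat V_N)$, including when $r=1$, and for $(\widehat Q_S,\widehat V_S)$, including when $r=0$ and the partition is fixed.*

The proof concerns the vectors $\xi_t\in\mathbb R^{G+1}$ and their sum $M$, where
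$$\xi_{tj}=h_{tj}\big(I_{tj}\widehat\Gamma_t-q_j\big),\qquad M=\sum_t\xi_t,\qquad\text{so that}\qquad\widehat q_j-q_j=\frac{M_j}{S_j}.\tag{3}$$
Put $\widehat\Sigma=\sum_t\widehat\xi_t\widehat\xi_t^\top$ and
$$u=\Big(\frac1{S_0},0,\dots,0\Big)^{\!\top},\qquad v=\Big(0,\frac1{S_1},\dots,\frac1{S_G}\Big)^{\!\top}.$$
The definitions in Section 3 give
$$\widehat Q_N-Q=u^\top M,\qquad\widehat V_N=u^\top\widehat\Sigma u,\qquad\widehat Q_S-Q=v^\top M,\qquad\widehat V_S=v^\top\widehat\Sigma v.\tag{4}$$
Also $u^\top\widehat\Sigma v=0$, because the two parts of the sample share no time step. By (2), the vector $\lambda=u/\widehat V_N+v/\widehat V_S$ therefore satisfies $\lambda^\top M=(\widehat Q_T-Q)/\widehat V_T$ and $\lambda^\top\widehat\Sigma\lambda=1/\widehat V_T$. This yields the exact identity
$$\frac{\widehat Q_T-Q}{\sqrt{\widehat V_T}}=\frac{\lambda^\top M}{\sqrt{\lambda^\top\widehat\Sigma\lambda}}.\tag{5}$$

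Appendix A computes the moments of the scores. Appendix B shows that, after rescaling the weights and passing to a subsequence, $M\xrightarrow{d}\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Appendix C shows that $\widehat\Sigma\xrightarrow{p}\Sigma$ and that the direction of $\lambda$ converges along a further subsequence. The limit of (5) is then standard normal, whatever $\Sigma$ and that direction are.

## 5. Conclusion

The CLT for adaptive subgroup weighting follows from one joint limit and the identity (5). The proof also shows where weight convergence enters: Assumption 3(d) is used only to fix the off-diagonal entries of $\Sigma$ and the direction of $\lambda$. We have not addressed the question, raised in [RI], of whether such a condition is unavoidable, nor the verification of Assumption 3 for particular bandit algorithms.

## Appendix

Besides textbook facts on convergence, the proof uses one external result, the martingale CLT of Brown (1971) in the array form of Hall and Heyde (1980, Corollary 3.1). We need the following version.

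**Proposition 1 (Martingale CLT).** *For each $T$, let $\xi_1,\dots,\xi_T$ be martingale differences in $\mathbb R^d$ with respect to $(H_t)$. Suppose that*
$$\sum_t\mathbb E|\xi_t|^4\to0\qquad\text{and}\qquad\Sigma_T:=\sum_t\mathbb E[\xi_t\xi_t^\top\mid H_{t-1}]\xrightarrow{p}\Sigma,$$
*where $\Sigma$ is nonrandom and positive definite. Then $\sum_t\xi_t\xrightarrow{d}\mathcal N(0,\Sigma)$ and $\sum_t\xi_t\xi_t^\top\xrightarrow{p}\Sigma$.*

The first conclusion is the cited result combined with the Cramér–Wold theorem, since the fourth-moment condition implies the conditional Lindeberg condition. For the second, each entry of $\sum_t\xi_t\xi_t^\top-\Sigma_T$ is a sum of martingale differences, so its mean square is at most $\sum_t\mathbb E|\xi_t|^4$.

Below, $C$ denotes positive constants that depend only on the bounds in Assumptions 1 and 2.

### A: Moments of the Scores

For fixed $x$ and an arm drawn from $e_t(x,\cdot)$, the ratio $\pi/e_t$ has mean $1$, second moment $\rho_t$ and fourth moment $\kappa_t$. The functions $\mu$, $\sigma^2$ and $\mu_\infty$ are bounded, and $\sigma^2\ge L$. Hence
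$$1\le\rho_t\le\kappa_t^{1/2},\qquad L\rho_t\le s_t\le C\rho_t.\tag{6}$$

Summing over the value of $W_t$ gives
$$\mathbb E_{t,x}R_t^k=\sum_w\frac{\pi^k}{e_t^{k-1}}\,\mathbb E_{t,x}\big[(Y_t(w)-\widehat\mu_t)^k\big],\qquad k=1,2,4.$$
The cases $k=1$ and $k=4$ give the first two relations in
$$\mathbb E_{t,x}\widehat\Gamma_t=Q(x),\qquad\mathbb E_{t,x}\widehat\Gamma_t^4\le C\kappa_t(x),\qquad\mathrm{Var}_{t,x}\widehat\Gamma_t\ge L\rho_t(x).\tag{7}$$
The third holds because $\mathbb E_{t,x}[\mathrm{Var}_{t,x}(\widehat\Gamma_t\mid W_t)]=\sum_w\pi^2\sigma^2/e_t$.

The cases $k=1$ and $k=2$ give
$$\mathbb E_{t,x}\widehat\Gamma_t^2=\sum_w\frac{\pi^2}{e_t}\big(\sigma^2+(\mu-\widehat\mu_t)^2\big)+2m_t(x)Q(x)-m_t(x)^2.$$
Replacing $\widehat\mu_t$ by $\mu_\infty$ changes each squared bias, and each of the last two terms, by at most $C\varepsilon_t$. Put $m_\infty=\sum_w\pi\mu_\infty$ and $f(x)=2m_\infty(x)Q(x)-m_\infty(x)^2$, a bounded function. Then
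$$\big|\mathbb E_{t,x}\widehat\Gamma_t^2-s_t(x)-f(x)\big|\le C\varepsilon_t\rho_t(x).\tag{8}$$

### B: Convergence of the Vector Martingale $M$

**Normalization.** For each $j$, divide all the weights $h_{tj}$ by $\sqrt{\mathbb EB_j}$. This changes neither the estimators nor Assumption 3, so we may assume $\mathbb EB_j=1$. By (6), $\Lambda_{jj}\le A_j$ and $LA_j\le B_j\le CA_j$. Assumption 3(a)–(c) and the Cauchy–Schwarz inequality now give
$$\mathbb EF_j\to0,\qquad B_j\xrightarrow{p}1,\qquad1/S_j\xrightarrow{p}0,\qquad A_j=O_p(1),\qquad\Lambda_{jk}=O_p(1).\tag{9}$$

It suffices to show that every subsequence of sample sizes has a further subsequence along which the theorem holds. Each $\Lambda_{jk}$ is either identically zero or, by Assumption 3(b) and (d), equal to $(1+o_p(1))\mathbb E\Lambda_{jk}$. By (9), the numbers $\mathbb E\Lambda_{jk}$ are therefore bounded. Passing to a subsequence, we may assume that every $\Lambda_{jk}$ converges in probability to a constant.

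**Fourth moments.** For $g\ge1$, the coordinate $\xi_{tg}$ vanishes when $t\le n$, and $\mathcal X_g$ is determined by $H_{t-1}$ when $t>n$. So (7) shows that the $\xi_t$ are martingale differences, and that
$$\sum_t\mathbb E\xi_{tj}^4\le16\sum_t\mathbb E\big[h_{tj}^4I_{tj}\widehat\Gamma_t^4\big]\le C\,\mathbb EF_j\to0.$$
Since $G$ is fixed, $\sum_t\mathbb E|\xi_t|^4\to0$.

**Covariance.** By (1) and (8),
$$(\Sigma_T)_{jk}=\mathbf 1[j=k]\,p_j\big(B_j+\Lambda_{jj}P_jf+\Delta_j\big)-q_jq_k\Lambda_{jk},\qquad|\Delta_j|\le C\sum_t\varepsilon_th_{tj}^2P_j\rho_t.\tag{10}$$
By (6) and Jensen's inequality, $h_{tj}^2P_j\rho_t\le F_j^{1/2}$ for every $t$. Splitting the last sum at a fixed time $\ell$ gives
$$|\Delta_j|\le C\Big(\ell F_j^{1/2}+A_j\sup_{t>\ell}\varepsilon_t\Big).$$
Let $T\to\infty$ and then $\ell\to\infty$. By (9) and Assumption 2(a), $\Delta_j\xrightarrow{p}0$.

The quantities $p_j$, $q_j$ and $p_jP_jf$ are integrals of fixed bounded functions over $\mathcal X_j$. By Assumption 2(b) they converge to constants, and $\lim p_j>0$. Every term in (10) thus converges, so $\Sigma_T\xrightarrow{p}\Sigma$ for a nonrandom matrix $\Sigma$.

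**Nondegeneracy.** For $z\in\mathbb R^{G+1}$, the law of total variance, followed by (1) and (7), gives
$$z^\top\Sigma_Tz\ \ge\ \sum_t\int\mathrm{Var}_{t,x}(z^\top\xi_t)\,dP(x)\ =\ \sum_jz_j^2\sum_th_{tj}^2\int_{\mathcal X_j}\mathrm{Var}_{t,x}\widehat\Gamma_t\,dP(x)\ \ge\ L\sum_jz_j^2p_jA_j.$$
Since $A_j\ge B_j/C$, $B_j\xrightarrow{p}1$ and $\lim p_j>0$, the matrix $\Sigma$ is positive definite. Proposition 1 yields
$$M\xrightarrow{d}\mathcal N(0,\Sigma),\qquad\sum_t\xi_t\xi_t^\top\xrightarrow{p}\Sigma.\tag{11}$$

### C: Convergence of the Estimator $\widehat Q_T$

**Consistency.** By (3), (9) and (11), $\widehat q_j-q_j=M_j/S_j\xrightarrow{p}0$. Hence $\widehat Q_N$ and $\widehat Q_S$ are consistent, and so is their convex combination $\widehat Q_T$.

**Estimated covariance.** We have
$$\sum_t|\widehat\xi_t-\xi_t|^2=\sum_j\Lambda_{jj}(\widehat q_j-q_j)^2\xrightarrow{p}0.$$
Together with (11) and the Cauchy–Schwarz inequality, this gives $\widehat\Sigma\xrightarrow{p}\Sigma$. In particular, by (4), $\widehat V_N$ and $\widehat V_S$ are positive with probability tending to one.

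**Normality.** Let $\bar u,\bar v$ be the nonrandom vectors obtained from $u,v$ by replacing each $S_j$ with $\mathbb ES_j$. Assumption 3(d) gives $|u-\bar u|=o_p(|\bar u|)$ and $|v-\bar v|=o_p(|\bar v|)$. Compactness of the unit sphere and of $[0,1]$, applied to $\bar u$ and $\bar v$, therefore provides a further subsequence along which
$$\frac u{|u|}\xrightarrow{p}u_*,\qquad\frac v{|v|}\xrightarrow{p}v_*,\qquad\frac{|u|}{|u|+|v|}\xrightarrow{p}\tau,$$
with nonrandom limits. By (4),
$$\frac{|u||v|}{|u|+|v|}\,\lambda\ \xrightarrow{p}\ \theta:=(1-\tau)\frac{u_*}{u_*^\top\Sigma u_*}+\tau\frac{v_*}{v_*^\top\Sigma v_*}.$$
Here $\theta\ne0$, because $u_*$ and $v_*$ are orthogonal unit vectors. The ratio (5) is unchanged when $\lambda$ is multiplied by a positive number. So, by (11) and Slutsky's theorem,
$$\frac{\widehat Q_T-Q}{\sqrt{\widehat V_T}}=\frac{\theta^\top M}{\sqrt{\theta^\top\Sigma\theta}}+o_p(1)\xrightarrow{d}\mathcal N(0,1).$$

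For $\widehat Q_N$ and $\widehat Q_S$, use (4) with $u_*$ or $v_*$ in place of $\theta$. When $r=0$ or $r=1$, delete throughout the coordinates belonging to the empty part of the sample. This proves Theorem 1. ∎

**Remark 3 (Random limits).** The theorem also holds if $\mu_\infty$ and $d_\infty$ are random, as when a partition is fitted on the first few batches and then frozen. The only change is that $\Sigma$ becomes random, while remaining positive definite almost surely. The filtration $(H_t)$ does not depend on $T$, so the stable form of Proposition 1 applies (Häusler and Luschgy 2015, Theorem 6.1, with the stable Cramér–Wold device). It states that $(M,\Sigma)\xrightarrow{d}(\Sigma^{1/2}Z,\Sigma)$, where $Z$ is a standard normal vector independent of $\Sigma$. Since $\theta$ is a continuous function of $\Sigma$, the limit of (5) is $\theta^\top\Sigma^{1/2}Z/\sqrt{\theta^\top\Sigma\theta}$, which is standard normal given $\Sigma$.

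### D: Failure under Pointwise Convergence

These two examples justify Remark 1. In both, $r=1/2$, there are two arms, and contexts are uniform on $(0,1)$. The potential rewards are fair signs independent of everything else, so $Q=0$. We have $\mu_\infty=0$, and every sum in Assumption 3 is nonrandom, so parts (b) and (d) of that assumption are automatic.

**Example 1 (A vanishing subgroup).** Take $e_t=\pi=1/2$ and $\widehat\mu_t=0$, so that $\widehat\Gamma_t=Y_t$ and $\rho_t=\kappa_t=1$. Let $G=2$, $\ell=\lfloor T^{1/4}\rfloor$ and $\mathcal X_2=(0,1/\ell)$. Then $d_T\to1$ pointwise. Let $h_{t0}=\mathbf 1[t\le\ell]$, $h_{t1}=\mathbf 1[t>n]$ and $h_{t2}=\mathbf 1[n<t\le n+\ell]$. The ratios in Assumption 3(a) and (c) are at most $1/\ell$.

With probability tending to $1/e$, exactly one of $X_{n+1},\dots,X_{n+\ell}$ lies in $\mathcal X_2$. Subgroup 1 contributes only $O_p(T^{-1/2})$ to $\widehat Q_S$ and to $\widehat V_S^{1/2}$. On this event, therefore, $\ell|\widehat Q_S|$ and $\ell^2\widehat V_S$ both equal $1+o_p(1)$. Also $\widehat Q_N=O_p(\ell^{-1/2})$ and $\ell\widehat V_N\xrightarrow{p}1$. By (2), the $t$-statistic has absolute value $1+o_p(1)$ on the event, which rules out a standard normal limit.

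**Example 2 (A regression estimate that converges only pointwise).** Take $G=1$, unit weights on both parts of the sample, and $\pi(x,1)=1$. Put $\delta_t=(t+1)^{-1/4}$, and let $e_t(x,1)$ equal $\delta_t$ for $x<\delta_t$ and $1/2$ otherwise. Then $P_j\rho_t=3-2\delta_t$ and $P_j\kappa_t=O(t^{1/2})$, so Assumption 3 holds.

Let $\widehat\mu_t(x,w)=\beta_t\mathbf 1[x<\delta_t]$. Here $\beta_t=\mathbf 1[\sum_{s\le k!/2}\widehat\Gamma_s>0]$ when $k!/2<t\le k!$ for some $k\ge2$, and $\beta_t=0$ otherwise. Then $\widehat\mu_t\to0$ pointwise, but
$$\mathbb E[\widehat\Gamma_t^2\mid H_{t-1}]=3+\beta_t+O(\delta_t).$$
Along $T=k!$, we have $\beta_t=0$ for all but $o(n)$ times $t\le n$, and $\beta_t=\beta_T$ for $n<t\le T$. Set
$$Z_N=\frac{\sum_{t\le n}\widehat\Gamma_t}{\sqrt{3n}},\qquad Z_S=\frac{\sum_{t>n}\widehat\Gamma_t}{\sqrt{(3+\beta_T)n}}.$$
Proposition 1 gives $(Z_N,Z_S)\xrightarrow{d}\mathcal N(0,I_2)$, $n\widehat V_N=3+o_p(1)$ and $n\widehat V_S=3+\beta_T+o_p(1)$. The $t$-statistic thus equals
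$$\frac{\sqrt{3+\beta_T}\,Z_N+\sqrt3\,Z_S}{\sqrt{6+\beta_T}}+o_p(1),\qquad\beta_T=\mathbf 1[Z_N>0].$$
By the continuous mapping theorem it has a limit law, whose mean is $(\sqrt{4/7}-\sqrt{1/2})/\sqrt{2\pi}\ne0$.

## References

[RI] *Retrospective inference for stochastic contextual bandits.* Manuscript; the copy consulted gives no authors or date.

Bibaut A, Chambaz A, Dimakopoulou M, Kallus N, van der Laan M (2021) Post-contextual-bandit inference. *Advances in Neural Information Processing Systems* 34. arXiv:2106.00418.

Brown BM (1971) Martingale central limit theorems. *Annals of Mathematical Statistics* 42(1):59–66.

Guo Y, Xu Z (2026) Statistical inference for misspecified contextual bandits. arXiv:2606.22639.

Hadad V, Hirshberg DA, Zhan R, Wager S, Athey S (2021) Confidence intervals for policy evaluation in adaptive experiments. *Proceedings of the National Academy of Sciences* 118(15). arXiv:1911.02768.

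Hall P, Heyde CC (1980) *Martingale Limit Theory and Its Application* (Academic Press).

Häusler E, Luschgy H (2015) *Stable Convergence and Stable Limit Theorems* (Springer).

Li X, Zhao A (2026) Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998.

Luedtke AR, van der Laan MJ (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44(2):713–742.

Robins JM, Rotnitzky A, Zhao LP (1994) Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* 89(427):846–866.

Zhan R, Hadad V, Hirshberg DA, Athey S (2021) Off-policy evaluation via adaptive weighting with data from contextual bandits. *Proceedings of the 27th ACM SIGKDD Conference on Knowledge Discovery and Data Mining.* arXiv:2106.02029.
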